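# An isometry theorem for persistence diagrams under concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge1$, the $p$-Wasserstein distance is the largest distance on persistence diagrams that is stable under $\ell^p$ perturbations of a filtration. For $p<1$, the range used in the theory of persistence blocks, it is not stable at all. We determine its replacement. For every concave cost, the least cost of a perturbation carrying one diagram to another equals the least cost of writing the difference of their rank functions as a signed sum of *staircases*. At $p=0$ this describes exactly what a given number of arbitrarily corrupted cells can do to a diagram, and the resulting distance can be computed within a factor of two in quadratic time. We give two applications. Persistence blocks with side parameter $\tau\in(0,1]$ are stable in $L^2$ under $\ell^{1/2}$ perturbations of the input only for $\tau=1$. On any complex with $n$ independently valued cells, two independent diagrams can be matched at expected cost $O(n^{1-p/3})$, and this exponent is optimal.

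## 1 Introduction

Persistent homology summarizes a real function $f$ on the cells of a complex by a *persistence diagram* $\operatorname{Dgm}f$. This is a multiset of points $(b,d)$, called bars, which record the births and deaths of homology classes in the sublevel sets of $f$. In applications the diagram is usually converted into a vector, and the reliability of that vector is argued in two steps. The diagram should be stable with respect to the data, and the vector should be stable with respect to the diagram. Both steps must use the same distance on diagrams.

Chan, Islambekov, Luchinsky and Sanders [4] represent a diagram by a *persistence block*, a sum of characteristic functions of squares. They prove that it is stable in $L^2$ with respect to the $1/2$-Wasserstein distance, with a constant independent of the number of bars. This supplies the second step at $p=1/2$. The first step is known only for $p\ge1$, and below that exponent it is false. Changing one cell by $\delta$ can move $m$ nested bars by $\delta/m$ each, at a cost of $m^{1-p}\delta^p$. Exponents below one are the natural measure of sparse errors, and $p=0$ counts outliers. What do such errors do to a diagram?

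We answer this question exactly. We single out certain planar regions, called staircases, each with a width $|S|$. For a concave cost $c$, let $\mathrm{St}_c(D,D')$ be the infimum of $\sum_j c(|S_j|)$ over all ways of writing the difference of the rank functions of $D$ and $D'$ as $\sum_j\pm\chi_{S_j}$. Our main result, Theorem 3.4, states that in each positive homological degree
$$
\mathrm{St}_c(D,D')=\inf\Big\{\sum_\sigma c\big(|f(\sigma)-g(\sigma)|\big):\ \operatorname{Dgm}f=D,\ \operatorname{Dgm}g=D'\Big\},
$$
where $f$ and $g$ are filtrations of a common finite CW complex. The distance $\mathrm{St}_c$ is also stable in degree zero, and every distance that is stable merely for filtrations of path graphs is bounded by it.

The difficulty lies in realizing a signed sum of staircases. Its partial sums may contain bars of negative multiplicity, and different staircases call for different bases of cells. We remove the first obstacle by rerouting lattice paths, and the second by an interlacing inequality for flags.

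Section 2 reviews earlier work. Section 3 proves the main theorem and its consequences for outliers. Section 4 treats persistence blocks and random data, and Section 5 lists open questions.

## 2 Related Work

Bottleneck stability is due to Cohen-Steiner, Edelsbrunner and Harer [5]. For the corresponding isometry and universality theorems, see [2, 13]. The closest results to ours concern $1\le p\le\infty$. Skraba and Turner [16] prove that the $p$-Wasserstein distance between two diagrams is at most the cellular $\ell^p$ distance between the filtrations. Bjerkevik and Lesnick [3] prove that it is the largest distance with this property. We follow [3] in the formulation of universality and in realizing a presentation matrix by a CW complex. The stability proofs in both papers divide a linear interpolation into short pieces. This is unavailable for concave costs, since subdivision increases the cost.

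The effect of a single cell has been studied algorithmically through vineyards [6], and Giunti and Lazovskis [10] describe the cascade of pivots caused by removing a simplex. Lemma 3.1(1) is a geometric form of this cascade. Hiraoka, Shirai and Trinh [11] use the fact that one simplex changes a persistent Betti number by at most one. Other approaches to outliers discard badly matched bars [8], or ask whether a given bar in a given complex survives deletions [15]. These works do not characterize the pairs of diagrams that a sparse perturbation can connect.

Laws of large numbers for geometric random diagrams appear in [7, 11]. Theorem 4.2 gives a rate without geometric assumptions. Among our tools, the rerouting in Lemma 3.2 is modeled on pipe dreams and the Demazure product [12]. Lemma 3.3 is an analogue for flags of the inequalities of Weyl and Rotfel'd, and the multiscale matching in Section 4.2 goes back to Dudley [9].

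## 3 Theory

Fix a field $\mathbb F$ and a degree $k\ge0$. A *complex* is a finite CW complex $K$ with $\widetilde H_k(K;\mathbb F)=0$, so that all bars are finite. The stability statements hold for other finite CW complexes, with the same proofs, if infinite bars are ended at a fixed late time. A *filtration* is a real function on the cells whose sublevel sets $K_t$ are subcomplexes.

A *cost* is a concave nondecreasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. The main examples are $c(t)=t^p$ for $0\le p\le1$, with $0^0=0$.

### 3.1 Staircases

A diagram $D$ is a finite multiset of bars $(b,d)$ with $b<d$. Points with $b=d$ are ignored. The *rank function* of $D$ is defined on $\Pi=\{(x,y):x\le y\}$ by
$$
r_D(x,y)=\#\{(b,d)\in D:\ b\le x,\ y<d\}.
$$
The map $D\mapsto r_D$ extends linearly to integer combinations of bars, and it is injective by inclusion–exclusion. If $Z_t$ and $B_t$ are the reduced $k$-cycles and the $k$-boundaries of $K_t$, then $\operatorname{Dgm}f$ is the diagram with rank function
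$$
r_f(x,y)=\dim(Z_x+B_y)-\dim B_y.\tag{1}
$$

Numbers $b_0<b_1<\dots<b_m\le d_m<\dots<d_1$ determine a *birth staircase*
$$
S=\bigcup_{i=1}^m\{(x,y)\in\Pi:\ b_{i-1}\le x<b_i,\ y<d_i\},\qquad |S|=b_m-b_0 .
$$
Numbers $b_1<\dots<b_m\le d_m<\dots<d_1<d_0$ determine a *death staircase*
$$
S=\bigcup_{i=1}^m\{(x,y)\in\Pi:\ b_i\le x,\ d_i\le y<d_{i-1}\},\qquad |S|=d_0-d_m .
$$
We call $|S|$ the *width*.

Suppose a diagram contains the nested bars $(b_i,d_i)$, $1\le i\le m$. Replace them by $(b_{i-1},d_i)$ in the first case, or by $(b_i,d_{i-1})$ in the second. This adds $\chi_S$ to the rank function. We call such a replacement, or its inverse, a *shift* of width $|S|$. The old and new bars are all distinct, so two diagrams differ by a shift exactly when their rank functions differ by some $\pm\chi_S$.

The *staircase distance* is
$$
\mathrm{St}_c(D,D')=\inf\Big\{\sum_j c(|S_j|):\ r_D-r_{D'}=\sum_j\pm\chi_{S_j}\Big\},\tag{2}
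$$
where the sums are finite. It is symmetric and satisfies the triangle inequality. We write $\mathrm{St}_p$ when $c(t)=t^p$.

**Lemma 3.1.** *The following statements hold.*

1. *If filtrations $f,g$ differ on a single cell $\sigma$, then their diagrams are equal or differ by a shift of width at most $|f(\sigma)-g(\sigma)|$.*
2. *Two diagrams that differ by a shift of width $\delta$ are the degree-zero diagrams of two filtrations of a path graph that differ on a single cell, by $\delta$.*

*Proof.* For Statement (1), let $g(\sigma)=s<t=f(\sigma)$, and let $Z,B$ refer to $f$. By (1), only the dimensions $k$ and $k+1$ matter.

Suppose $\dim\sigma=k$. If the cycles change at all, there is a least $s'\in[s,t)$ such that $K_{s'}\cup\sigma$ carries a cycle $z$ involving $\sigma$. Passing to $g$ adjoins $z$ to $Z_x$ for $s'\le x<t$ and changes nothing else. Thus $r_g-r_f$ is the characteristic function of
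$$
\{(x,y)\in\Pi:\ s'\le x<t,\ y<d(x)\},\qquad d(x)=\min\{y:z\in Z_x+B_y\}.
$$
The function $d$ is a finite, nonincreasing, right-continuous step function. Moreover $d(x)\ge t$, because no chain in $Z_x+B_y$ involves $\sigma$ when $x,y<t$. Hence the set is a birth staircase of width $t-s'$.

Suppose $\dim\sigma=k+1$, and put $z=\partial\sigma\in Z_s$. Let $t'\le t$ be the least $y\ge s$ with $z\in B_y$. Passing to $g$ enlarges $B_y$ by $z$ exactly for $s\le y<t'$. Thus $r_f-r_g$ is the characteristic function of
$$
\{(x,y)\in\Pi:\ s\le y<t',\ x\ge b(y)\},\qquad b(y)=\min\{x:z\in Z_x+B_y\}.
$$
Here $b$ is a finite, nonincreasing, right-continuous step function with $b\le s$. The set is empty or a death staircase of width $t'-s$.

For Statement (2), take vertices $v_i$ with values $b_i$ for $1\le i\le m$, and a root $o$ whose value does not exceed any number involved.

- For a birth staircase, use the path $o,v_1,\dots,v_m$ with successive edge values $d_1,\dots,d_m$. By the elder rule its bars are $(b_i,d_i)$. Lowering $v_m$ to $b_0$ turns them into $(b_{i-1},d_i)$.
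- For a death staircase, use the path $v_1,\dots,v_m,o$ with successive edge values $d_1,\dots,d_m$. Its bars are again $(b_i,d_i)$. Raising the last edge to $d_0$ turns them into $(b_i,d_{i-1})$.

We call these two paths the *models* of the shifts. To add the remaining bars $(b,d)$, list them by increasing $d$. For each in turn, extend the path beyond $o$ by an edge of value $d$ and a vertex of value $b$. ∎

For $0<p\le1$, let $W_p(D,D')$ be the least cost of a partial matching in which a matched pair costs $|b-b'|^p+|d-d'|^p$ and an unmatched bar costs $(d-b)^p$. This is within a factor of three of the distance used in [4]. Staircases with $m=1$ show that $\mathrm{St}_p\le W_p$.

There is no reverse inequality for $p<1$. Take the birth shift with $b_i=i\delta/m$ and $d_i=2-i\delta/m$, where $0<\delta\le1/2$. The old bars satisfy $b+d=2$ and the new ones satisfy $b+d=2-\delta/m$. Hence $W_p\ge m^{1-p}\delta^p$, although only one cell has moved, by $\delta$.

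### 3.2 The Isometry Theorem

Definition (2) allows arbitrary cancellation. The next lemma shows that bars of negative multiplicity never give an advantage. The cost of a sequence of shifts is the sum of $c$ over their widths.

**Lemma 3.2.** *If $r_D-r_{D'}=\sum_j\pm\chi_{S_j}$, then $D$ can be transformed into $D'$ by a sequence of shifts of cost at most $\sum_jc(|S_j|)$.*

*Proof.* Let $t_1<\dots<t_n$ include all numbers occurring in $D$, $D'$ and the staircases. Identify $(t_i,t_j)$ with the lattice point $(i,j)$.

A *route* is a lattice path with unit steps right or down that stops at its first diagonal point $(e,e)$. A *birth route* starts at $(s,n+1)$ with a step down, and a *death route* starts at $(0,s)$ with a step right, where $1\le s\le n$. In both cases the width is $|t_s-t_e|$.

A route $\gamma$ *produces* the points where it turns from down to right, and *consumes* the points where it turns from right to down. Let $A(\gamma)$ be the sum of the produced bars minus the sum of the consumed bars. Its coefficient at a bar $z$ is
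$$
\mathbf 1[\gamma\text{ leaves }z\text{ to the right}]-\mathbf 1[\gamma\text{ enters }z\text{ from the left}].\tag{3}
$$

A route without turns has width zero and $A(\gamma)=0$. Reading off the turns matches the other routes with the staircases on our grid, preserving widths. Under this correspondence $r_{A(\gamma)}=\chi_S$ for birth routes and $r_{A(\gamma)}=-\chi_S$ for death routes. The hypothesis therefore gives two families of routes $\Gamma,\Gamma'$, of total cost $\sum_j c(|S_j|)$, with
$$
D+\sum_{\gamma\in\Gamma}A(\gamma)=D'+\sum_{\gamma\in\Gamma'}A(\gamma)=:D_*.\tag{4}
$$

*Step 1: making $D_*$ nonnegative.* Suppose $D_*$ has a negative coefficient at $z=(i,j)$. Then some route of $\Gamma$ and some route of $\Gamma'$ both consume $z$.

If $i\ge2$, replace the vertex $z$ by $(i-1,j-1)$ in these two routes. Their widths do not change. If $i=1$, both are death routes beginning with $(0,j),(1,j),(1,j-1)$. Replace this beginning by $(0,j-1),(1,j-1)$. Their widths decrease.

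By (3), the two sides of (4) change in the same way. The sum of the heights of all horizontal steps strictly decreases, so the process stops. We may thus assume that $D_*$ is a diagram.

*Step 2: making the partial sums nonnegative.* Order $\Gamma$ by listing the death routes by increasing $s$, and then the birth routes by increasing $s$, breaking ties arbitrarily. Suppose a route $\gamma$ consumes a point $z$ that a later route $\gamma'$ produces. Then $\gamma$ leaves $z$ downward and $\gamma'$ leaves it to the right.

If the routes meet again, let $z'$ be their first common vertex after $z$, and exchange their portions between $z$ and $z'$. The widths are unchanged.

Otherwise, exchange their whole portions after $z$. Every step lowers the *level* $j-i$ by one, so two routes cannot change sides without meeting. Hence, before the exchange, $\gamma$ ended to the left of $\gamma'$. Write $a,a'$ for the starting values $t_s$ of the two routes, and $u<u'$ for their original ending values $t_e$. There are three cases.

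| $\gamma,\gamma'$ | Order of values | Old widths | New widths |
|---|---|---|---|
| birth, birth | $a\le a'\le u<u'$ | $u-a,\ u'-a'$ | $u'-a,\ u-a'$ |
| death, death | $u<u'\le a\le a'$ | $a-u,\ a'-u'$ | $a-u',\ a'-u$ |
| death, birth | $a'\le u<u'\le a$ | $a-u,\ u'-a'$ | $a-u',\ u-a'$ |

In the first two cases the sum of the widths is preserved and their maximum does not decrease. By concavity, the cost does not increase. In the third case both widths decrease.

Either kind of exchange preserves the starting points and the multiset of steps, so it preserves (4). It removes two turns at $z$ and creates at most two turns, at a point of smaller level. The sum of the levels of all turns therefore decreases, and the process stops.

At that stage, every route producing a point $z$ precedes every route consuming it. The coefficient of $z$ in $D+A(\gamma_1)+\dots+A(\gamma_l)$ is thus first nondecreasing and then nonincreasing in $l$. It starts and ends nonnegative, so every partial sum is a diagram. Hence $\Gamma$ gives a sequence of shifts from $D$ to $D_*$. Treat $\Gamma'$ in the same way and reverse its sequence. ∎

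We next combine a sequence of shifts into a single perturbation. A *flag* $F$ on a finite-dimensional vector space is obtained by assigning real values to a basis and letting $F_t$ be the span of the vectors of value at most $t$. Any basis that describes $F$ in this way is *adapted* to $F$. Put $\nu_F(v)=\min\{t:v\in F_t\}$ for $v\neq0$.

By the Bruhat decomposition, any two flags $F,G$ have a common adapted basis $(e_\alpha)$. Define
$$
\delta_\alpha=\nu_G(e_\alpha)-\nu_F(e_\alpha),\qquad n_{F,G}(s)=\#\{\alpha:\delta_\alpha>s\},\qquad c(F,G)=\sum_\alpha c(|\delta_\alpha|).
$$

**Lemma 3.3.** *The following statements hold.*

1. *The number $n_{F,G}(s)$ is the largest dimension of a subspace whose nonzero vectors all satisfy $\nu_G-\nu_F>s$. In particular, $c(F,G)$ does not depend on the basis.*
2. *If $G'$ is obtained by changing the value of one vector in a basis adapted to $G$ by $\delta>0$, then $|c(F,G')-c(F,G)|\le c(\delta)$.*

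*Proof.* The value of a vector is the largest value of a basis vector occurring in it. So $\nu_G-\nu_F>s$ on the span of the $e_\alpha$ with $\delta_\alpha>s$, and $\nu_G-\nu_F\le s$ on the span of the others. A subspace of dimension greater than $n_{F,G}(s)$ meets the latter span nontrivially. This proves Statement (1).

For Statement (2), we may assume by symmetry that the value is raised. Then $\nu_{G'}\ge\nu_G$, with equality on a hyperplane. By Statement (1), the function $h=n_{F,G'}-n_{F,G}$ takes values in $\{0,1\}$. The multiset of values of a flag is the same in every adapted basis. Hence $\sum_\alpha\delta_\alpha$ increases by $\delta$, which says that $\int h=\delta$.

Only finitely many values of $c$ are involved, so we may replace $c$ by a continuous piecewise linear cost agreeing with it at those points. Then
$$
c(F,G')-c(F,G)=\int_0^\infty h(s)c'(s)\,ds-\int_0^\infty h(-s)c'(s)\,ds .
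$$
Since $c'$ is nonnegative and nonincreasing, each integral lies between $0$ and $\int_0^\delta c'=c(\delta)$. ∎

**Theorem 3.4.** *Let $c$ be any cost.*

1. *(Stability.) In every degree $k\ge0$, any two filtrations $f,g$ of a complex satisfy*
$$
\mathrm{St}_c(\operatorname{Dgm}f,\operatorname{Dgm}g)\le\sum_\sigma c\big(|f(\sigma)-g(\sigma)|\big).\tag{5}
$$
2. *(Isometry.) For $k\ge1$ and any diagrams $D,D'$, the infimum of the right side of (5), over all complexes and filtrations with $\operatorname{Dgm}f=D$ and $\operatorname{Dgm}g=D'$, equals $\mathrm{St}_c(D,D')$.*
3. *(Universality.) Every pseudometric on diagrams that satisfies (5) in degree zero for path graphs is at most $\mathrm{St}_c$.*

*Proof.* Pass from $f$ to $\min(f,g)$ by lowering one cell at a time, in order of increasing dimension. Every intermediate function is a filtration. Do the same starting from $g$. Each cell on which $f$ and $g$ differ is changed exactly once, by $|f(\sigma)-g(\sigma)|$. Lemma 3.1(1) now gives Statement (1). Statement (3) follows from Lemma 3.2, Lemma 3.1(2) and the triangle inequality.

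For Statement (2), it suffices by Lemma 3.2 to realize a sequence of shifts from $D$ to $D'$, of cost $L$, by a perturbation of cost at most $L$. Ranks are unchanged by field extension, so we work over the prime field of $\mathbb F$.

Consider pairs of flags $(Z,B)$ with $B_t\subseteq Z_t$ for all $t$. A common adapted basis gives a list of points $(\nu_Z(e_\alpha),\nu_B(e_\alpha))\in\Pi$. Pairs with the same list are isomorphic, and the off-diagonal points of the list form the diagram with rank function (1).

Each model in Lemma 3.1 gives such a pair on its $m$-dimensional space of reduced $0$-cycles. Its list consists of the $m$ points involved in the shift, including $(b_m,d_m)$ when that point is diagonal. The vectors $v_i-o$ form a basis adapted to $Z$, and the boundaries of the edges form a basis adapted to $B$. So in the model, the shift changes the value of one vector in a basis adapted to one of the two flags. The size of the change is the width.

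Start with a pair $(Z,B)$ on a space $V$ whose list is $D$ together with one copy of $(b_m,d_m)$ for each shift in which that point is diagonal. To perform a shift, choose a common adapted basis and split off the span of the $m$ relevant vectors. Identify this span with the model, and make the change there. After all the shifts we have a pair $(Z',B')$ on the same space $V$, with diagram $D'$. By Lemma 3.3(2),
$$
c(Z,Z')+c(B,B')\le L.\tag{6}
$$

Choose a basis $(u_\alpha)$ adapted to both $Z$ and $Z'$, and a basis $(w_\beta)$ adapted to both $B$ and $B'$. Write $w_\beta=\sum_\alpha M_{\alpha\beta}u_\alpha$. We may regard $M$ as an integer matrix. In characteristic zero, rescale the $w_\beta$. In positive characteristic, lift the entries, lifting zero to zero.

Let $K$ consist of a wedge of $k$-spheres indexed by $\alpha$ and one $(k+1)$-cell for each $\beta$. Attach cell $\beta$ with degree $M_{\alpha\beta}$ on sphere $\alpha$, using only the spheres with $M_{\alpha\beta}\ne0$. Since $M$ is invertible over $\mathbb F$, we have $\widetilde H_k(K;\mathbb F)=0$.

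Give the base point a fixed early value, and put $f(\alpha)=\nu_Z(u_\alpha)$ and $f(\beta)=\nu_B(w_\beta)$. If $M_{\alpha\beta}\ne0$, then
$$
\nu_Z(u_\alpha)\le\nu_Z(w_\beta)\le\nu_B(w_\beta),
$$
so $f$ is a filtration. Its cycles and boundaries are $Z$ and $B$, and hence $\operatorname{Dgm}f=D$. Define $g$ in the same way from $(Z',B')$. Then $\operatorname{Dgm}g=D'$, and the cost of $f-g$ is the left side of (6). ∎

A shift has $W_1$-cost at most its width, so Lemma 3.2 gives $\mathrm{St}_1=W_1$. The theorem thus meets the results of [3, 16] at $p=1$.

It also gives a complete test for summaries. A map from diagrams into a metric space is stable with constant $C$ for the input cost $\sum_\sigma c(|f(\sigma)-g(\sigma)|)$ if and only if every shift of width $\delta$ moves its value by at most $C\,c(\delta)$.

### 3.3 Outliers

For $k\ge1$, Theorem 3.4 says that $\mathrm{St}_0(D,D')$ is the least number of cells on which two filtrations with these diagrams can differ. We now estimate this number directly from the diagrams. Put $h=r_D-r_{D'}$ and
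$$
\mathrm{TV}(D,D')=\sup\sum_l|h(z_{l+1})-h(z_l)|,
$$
where the supremum is over finite sequences in $\Pi$ that are nondecreasing in both coordinates. This is the largest total variation of the difference of persistent Betti numbers as a window $[x,y]$ slides to the right.

**Theorem 3.5.** *For all diagrams $D,D'$,*
$$
\tfrac12\mathrm{TV}(D,D')\le\mathrm{St}_0(D,D')\le\mathrm{TV}(D,D').
$$
*If the diagrams have $N$ bars in total, then $\mathrm{TV}(D,D')$ can be computed in $O(N^2)$ operations.*

*Proof.* The terms of a nondecreasing sequence that lie in a given staircase are consecutive. Each staircase therefore contributes at most $2$ to the variation, which proves the first inequality.

Let $t_1<\dots<t_n$ be the endpoints of the bars, and put $t_0=-\infty$, $t_{n+1}=\infty$. The function $h$ is constant on each box
$$
\{(x,y)\in\Pi:\ t_i\le x<t_{i+1},\ t_j\le y<t_{j+1}\},\qquad 0\le i\le j\le n,
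$$
and it vanishes when $i=0$ or $j=n$. Order the boxes coordinatewise. Let $P(z)$ be the largest sum of the positive increments of $h$ along a nondecreasing sequence of boxes from $(0,0)$ to $z$. For $z\le z'$,
$$
P(z')\ge P(z)+\big(h(z')-h(z)\big)_+ .
$$
So both $P$ and $P-h$ are nondecreasing. Both run from $0$ at $(0,0)$ to $q=\mathrm{TV}(D,D')/2$ at $(n,n)$. Therefore
$$
h=\sum_{l=1}^{q}\big(\chi_{\{P-h<l\}}-\chi_{\{P<l\}}\big).
$$
This identity remains true after intersecting every set with the union of the boxes having $1\le i\le j\le n-1$. Each resulting set is downward closed among these boxes, so it is empty or a birth staircase. Thus $\mathrm{St}_0\le2q$.

Finally, $h$ is obtained by cumulative sums, and $P(i,j)$ is obtained from the values of $P$ and $h$ at its at most two immediate predecessors. ∎

Small errors everywhere can be combined with large errors on a few cells. Write $W_\infty$ for the bottleneck distance.

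**Corollary 3.6.** *Let $k\ge1$, $\varepsilon\ge0$, and let $q\ge0$ be an integer. The following are equivalent.*

1. *$D$ and $D'$ are the diagrams of filtrations $f,g$ of one complex with $|f-g|\le\varepsilon$ on all but at most $q$ cells.*
2. *Some diagram $D_*$ satisfies $\mathrm{St}_0(D,D_*)\le q$ and $W_\infty(D_*,D')\le\varepsilon$.*

*Proof.* Assume Statement (1). The function $f_*=\min(\max(f,g-\varepsilon),g+\varepsilon)$ is a filtration that differs from $f$ on at most $q$ cells. Apply (5) to $f,f_*$, and the bound $W_\infty(\operatorname{Dgm}f_*,\operatorname{Dgm}g)\le\|f_*-g\|_\infty$ of [5, 16].

Assume Statement (2). The proof of Theorem 3.4 gives pairs $(Z,B)$ and $(Z',B')$, with diagrams $D$ and $D_*$, satisfying (6) for $c(t)=t^0$ and $L=q$. Fix an optimal bottleneck matching of $D_*$ with $D'$. For each unmatched bar of $D'$, add to both pairs a vector whose two values equal the midpoint of that bar.

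Now move the values of a common adapted basis of $(Z',B')$ according to the matching, sending unmatched bars of $D_*$ to their midpoints. This gives a pair $(Z'',B'')$ with diagram $D'$ and $|\nu_{Z''}-\nu_{Z'}|\le\varepsilon$. By Lemma 3.3(1),
$$
n_{Z,Z''}(\varepsilon)\le n_{Z,Z'}(0),\qquad n_{Z'',Z}(\varepsilon)\le n_{Z',Z}(0),
$$
and likewise for $B$. The complex built from $(Z,B)$ and $(Z'',B'')$ therefore satisfies Statement (1). ∎

## 4 Applications

### 4.1 Persistence Blocks

We consider filtrations with values in $[0,\beta]$ and the side lengths used in the experiments of [4]. For $0<\tau\le1$, let $E_\tau(b,d)$ be the axis-parallel square with center $(b,d-b)$ and side $2\tau(d-b)$. Let $w$ be a continuous nonnegative weight on $[-\beta,2\beta]\times[0,2\beta]$ that is positive above the horizontal axis. The persistence block of $D$ is
$$
\rho_\tau(D)=\sum_{(b,d)\in D}\chi_{E_\tau(b,d)}\in L^2(w\,dA).
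$$
The theory in [4] assumes $\tau<1$. Stability with respect to the input holds only at the excluded endpoint.

**Theorem 4.1.** *For $\tau=1$ and every degree,*
$$
\|\rho_1(\operatorname{Dgm}f)-\rho_1(\operatorname{Dgm}g)\|_2\le\sqrt{8\beta\|w\|_\infty}\,\sum_\sigma|f(\sigma)-g(\sigma)|^{1/2}.
$$
*For each $\tau<1$ and all sufficiently small $\delta>0$, changing one cell of a filtered path graph by $\delta$ can change $\rho_\tau$ by an arbitrarily large amount in $L^2(w\,dA)$.*

*Proof.* As in the proof of (5), the first claim reduces to one shift of width $\delta$ with endpoints in $[0,\beta]$. We may assume that the shift lengthens the bars. The old and new bars then alternate in a single chain under inclusion.

The square $E_1(b,d)=[2b-d,d]\times[0,2(d-b)]$ grows when the bar grows. So the change in $\rho_1$ is an alternating sum of characteristic functions of nested sets, and it takes only the values $0$ and $1$. The area of its support is the increase in $\sum4(d-b)^2$, which is at most $8\beta\delta$. Its norm is thus at most $(8\beta\|w\|_\infty\delta)^{1/2}$.

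For $\tau<1$, use Lemma 3.1(2) to realize the birth shift with
$$
b_i=\frac{i\delta}{m},\qquad d_i=\beta-\frac{1-\tau}{\tau}\cdot\frac{i\delta}{m}.
$$
The right edge of $E_\tau(b,d)$ has abscissa $(1-\tau)b+\tau d$. This equals $\tau\beta$ for all the old bars, and $\tau\beta-(1-\tau)\delta/m$ for all the new ones. All bar lengths lie in $[\beta-\delta/\tau,\beta]$. For small $\delta$, the rectangle
$$
\big(\tau\beta-(1-\tau)\delta/m,\ \tau\beta\big]\times\big[\beta,\ (1+\tau/2)\beta\big]
$$
therefore lies in all $m$ old squares and meets no new square. The squared norm of the change is at least $Cm\delta$, with $C>0$ independent of $m$. Let $m\to\infty$. ∎

This instability concerns the $L^2$ norm. The coordinates of a vectorized persistence block are integrals of $\rho_\tau$ over fixed grid cells. Each is a sum of a Lipschitz function over the bars, and so changes by $O(\delta)$ under a shift of width $\delta$.

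### 4.2 Independent Noise

In clustering and classification, the noise level is often fixed, and a noisy diagram need not be close to the noiseless one. What matters is that two noisy observations of the same object have close diagrams. The shape of a shift forces this on every complex.

Let $f$ be a filtration of a fixed complex, with values in $[0,1]$, that depends on independent random variables $\xi_1,\dots,\xi_l$. Let $q_i$ be the number of cells whose values change when $\xi_i$ is resampled. Put
$$
v=\sum_i\mathbb E\,q_i^2,\qquad N=\mathbb E\,\#\operatorname{Dgm}f .
$$

**Theorem 4.2.** *Let $0<p\le1$, and let $D,D'$ be independent copies of $\operatorname{Dgm}f$.*

1. *We have $\mathbb E\,W_p(D,D')\le11\,N^{1-2p/3}v^{p/3}$. In particular, if there are at most $n$ cells and their values are independent, then $\mathbb E\,W_p(D,D')\le11\,n^{1-p/3}$.*
2. *There is an absolute constant $\kappa>0$ such that, for $k\ge1$ and all large $n$, some complex with at most $n$ cells has $\mathbb E\,W_p(D,D')\ge\kappa\,n^{1-p/3}$. Its cell values are independent, uniform on $[0,\frac12]$ in dimension $k$ and on $[\frac12,1]$ in dimension $k+1$.*

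*Proof of Statement (1).* Partition $[0,1]$ into $2^j$ dyadic intervals. Their products are the squares of level $j$, and a square is *diagonal* if its two factors coincide. Sums over $Q$ will run over the at most $4^j/2$ squares above the diagonal. Write $D(Q)$ for the number of bars in $Q$.

The bars added and removed by a shift alternate along a path that moves only right and down. Such a path meets fewer than $2^{j+1}$ squares, each in a connected piece. So a shift changes each $D(Q)$ by at most one, and changes the vector $(D(Q))_Q$ by at most $2^{(j+1)/2}$ in Euclidean norm.

Resampling $\xi_i$ causes at most $q_i$ shifts. The Efron–Stein inequality [17] states that $\operatorname{Var}X\le\frac12\sum_i\mathbb E(X-X^{(i)})^2$, where $X^{(i)}$ is $X$ with $\xi_i$ resampled. It gives $\sum_Q\operatorname{Var}D(Q)\le2^jv$. By the Cauchy–Schwarz inequality,
$$
U_j:=\sum_Q|D(Q)-D'(Q)|\quad\text{satisfies}\quad\mathbb E\,U_j\le2^{3j/2}\sqrt v .
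$$

We build a matching through the levels $J,J-1,\dots,0$. At level $j$, send the remaining bars in diagonal squares to the diagonal. Within each other square, match as many remaining bars as possible. Each bar treated at this level costs at most $2^{-jp}$, and exactly $U_j$ bars remain afterwards. Hence
$$
\mathbb E\,W_p\le2N2^{-Jp}+\sum_{j=1}^J2^{-(j-1)p}\,\mathbb E\,U_j\le2N2^{-Jp}+7\sqrt v\,2^{J(3/2-p)} .
$$
If $0<v<N^2$, choose $J$ with $2^J\le(N^2/v)^{1/3}<2^{J+1}$ to obtain the bound. If $v\ge N^2$, use $\mathbb E\,W_p\le2N$. If $v=0$, let $J\to\infty$.

*Proof of Statement (2).* A uniformly random $0/1$ vector lies in a given subspace of codimension $s$ with probability at most $2^{-s}$, since $s$ of its coordinates are then determined by the others (compare [14]). Call $\min(R,C)-\operatorname{rank}M$ the *defect* of an $R\times C$ matrix $M$. Exposing rows or columns one at a time shows that a uniformly random $0/1$ matrix has expected defect at most $2^{-|R-C|}$.

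Take the largest $m$ with $3m^3+1\le n$. For $1\le j\le m$, put $\lambda_j=1+j/m$. Independently for each $j$, let $M_j$ be a uniformly random $0/1$ matrix of size $m^2\times\lambda_jm^2$, conditioned on having rank $m^2$. The conditioning event has probability at least $1/2$, so every fixed submatrix has expected defect at most $2$.

Build a complex from each $M_j$ as in the proof of Theorem 3.4, and let $K$ be their wedge, with base point of value $0$. It has at most $n$ cells, and its diagram is the sum of the diagrams of the $m$ pieces. Both $D$ and $D'$ use the same matrices. It suffices to prove the bound on average over these matrices.

Rescale the birth interval $[0,\frac12]$ and the death interval $[\frac12,1]$ to $[0,1]$. Fix $j$ and an integer $i$ with $m/4\le i\le m/2$. Put $\lambda=\lambda_j$, $x_0=i/m$ and $y_0=(1-x_0)/\lambda$, and use the local coordinates
$$
x=x_0+\frac{s}{16m},\qquad y=y_0+\frac{t}{16m}.
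$$
Let $T(s)=(1-|s|)_+$ and $\varphi_{ij}(x,y)=T(s)T(t)$. For fixed $i$, consecutive values of $y_0$ differ by at least $1/(8m)$. Thus the supports of the $\varphi_{ij}$ have disjoint interiors.

*Claim.* Let $Y$ be the sum of $\varphi_{ij}$ over the bars of $D$ from the $j$th piece, and define $Y'$ likewise from $D'$. Then $\mathbb E|Y-Y'|\ge\kappa_1m$ for large $m$, where $\kappa_1>0$ is absolute.

*Proof of Claim.* In this piece, let $\alpha(x)$ count the $k$-cells present at $x$, and let $\omega(y)$ count the $(k+1)$-cells present at $y$. Then $\dim(Z_x+B_y)$ is $\alpha(x)$ plus the rank of a submatrix of size $(m^2-\alpha(x))\times\omega(y)$. Let $\Delta(x,y)$ be its defect. The cell values are independent of $M_j$, so $\mathbb E\Delta(x,y)\le2$. By (1), the rank function of the piece is
$$
r(x,y)=\alpha(x)+\omega(y)-\dim B_y-\big(\alpha(x)+\omega(y)-m^2\big)_+-\Delta(x,y).
$$
Checking one bar at a time gives $Y=-\iint T'(s)T'(t)\,r\,ds\,dt$. Terms depending on only one variable integrate to zero. Therefore
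$$
Y=\iint T'(s)T'(t)\Big[\big(\alpha(x)+\omega(y)-m^2\big)_++\Delta(x,y)\Big]\,ds\,dt .
$$

The variable $G=(\alpha(x_0)+\omega(y_0)-m^2)/m$ has mean zero and variance in $[\frac38,\frac34]$. For $|s|,|t|\le1$, the difference
$$
\frac{\alpha(x)+\omega(y)-m^2}{m}-G-\frac{s+\lambda t}{16}
$$
has mean zero and variance at most $3/(16m)$. It follows that $\mathbb E|Y/m-\Psi(G)|=O(m^{-1/2})$, uniformly in $i$ and $j$, where
$$
\Psi(z)=\iint T'(s)T'(t)\Big(z+\frac{s+\lambda t}{16}\Big)_+ds\,dt=\frac1{16}\int T(s)\,T\Big(\frac{16z+s}{\lambda}\Big)\,ds .
$$
The second equality is integration by parts.

Thus $\Psi(z)=0$ for $|z|\ge3/16$. Restricting the last integral to $|s|\le1/4$ gives $\Psi(z)\ge3/256$ for $|z|\le1/64$. By the Berry–Esseen theorem, the distribution function of $G$ is within $O(1/m)$ of that of a centered normal variable with the same variance. Each of these two ranges therefore has probability bounded below by an absolute constant. The corresponding variable $G'$ is independent of $G$, and the claim follows. □

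Put $X_{ij}=\sum_D\varphi_{ij}-\sum_{D'}\varphi_{ij}$. The contribution of the other pieces is independent of $Y-Y'$ and has mean zero. By Jensen's inequality, $\mathbb E|X_{ij}|\ge\kappa_1m$.

Any sum $\sum_{i,j}\pm\varphi_{ij}$ is bounded by $1$, vanishes on the diagonal, and is $32m$-Lipschitz in each original coordinate. Since $\min(2,32m\delta)\le32m^p\delta^p$, summing over an optimal matching gives
$$
\sum_{i,j}|X_{ij}|\le32m^p\,W_p(D,D').
$$
There are at least $m^2/8$ pairs $(i,j)$, so $\mathbb E\,W_p(D,D')\ge\kappa_1m^{3-p}/256$. ∎

Statement (1) applies, for example, to an image of fixed dimension with $n$ independent pixel values in $[0,1]$. Each pixel affects a bounded number of cubical cells, so $\mathbb E\,W_{1/2}=O(n^{5/6})$ and $\mathbb E\,W_1=O(n^{2/3})$, whatever the signal and the noise distributions. For comparison, two samples of $n$ uniform points in a square have matching cost of order $\sqrt{n\log n}$ at $p=1$ [1]. Although a diagram lies in the plane, its worst-case rate is that of a sample in three dimensions.

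## 5 Conclusion and future work

For concave costs, the largest stable distance on persistence diagrams charges once for moving a whole chain of nested bars. It equals the least cost of a perturbation of the data, and it depends only on the difference of the two rank functions.

Three questions remain open. First, we have no efficient algorithm for $\mathrm{St}_p$ when $0<p<1$. Allowing real coefficients in (2) gives a linear relaxation, and we do not know whether it loses more than a constant factor. Second, in degree zero we prove stability and universality, but not realization of the distance on a single graph. Third, the complexes in Theorem 4.2(2) have dense boundary matrices, and the optimal rate for images may be smaller.
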